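# Convergence of the Choice Perceptron Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The Choice Perceptron learns a linear utility by showing a user a few products and moving its weights towards the one she picks. Its regret bound contains constants that depend on the run, so it does not say on which product spaces the algorithm converges. We show that no computable condition can say this. Given a finite list of products with integer features, it is undecidable whether the average regret tends to zero. This holds for the algorithm's own query strategy, with pairwise queries, no contexts, a fixed dimension, and one fixed user who never makes a mistake. Even when the total regret is finite, it has no computable bound. Numerical features are essential: with Boolean features the same question is decidable, and we show that it is PSPACE-complete.

## Introduction

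Dragone, Teso, and Passerini (2018) introduced the Choice Perceptron (CP) to elicit preferences over products with both Boolean and numerical features. Each query contains the product that CP currently scores highest, together with alternatives that trade score against diversity. The weights then move towards the user's pick. The average regret is bounded in terms of three quantities, $\alpha$, $\beta$ and $M$, which describe the queries that were actually asked.

Before deploying the algorithm, one would like a guarantee in terms of the input. *For which catalogues and users does CP converge?* There is reason to expect a simple answer, at least for a user who makes no mistakes. Her choices are linearly separable, every update increases the inner product between the estimated and the true weights, and on a fixed catalogue there is no adversary supplying examples.

This paper makes three contributions. First, we show that the question is not settled by the existing bound, and we give four Boolean products on which CP has linear regret for every reasonable response model. Second, we prove that with integer features convergence is undecidable. Third, we prove that with Boolean features it is PSPACE-complete. The two cases differ because the Boolean cube has no obtuse angles, which forces CP to keep the user's last pick in the next query. With numerical features CP can discard a product that has just won, and this lets it run an unbounded computation.

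## Related work

The analysis of CP follows Coactive Learning (Shivaswamy and Joachims 2015). In that setting, Raman et al. (2013) observed that the Perceptron can be unstable under noisy feedback. The failures we study need no noise. They are also not inherent in the task: about $d^2$ comparisons, up to logarithms, find the best element of any subset of $\{0,1\}^d$ (Cohen-Addad et al. 2025, building on Kane et al. 2017).

Two special cases of the dynamics are known under other names. When products are unit vectors, CP is essentially the Winner Stays algorithm of Chen and Frazier (2017). While one product keeps winning, CP is a form of herding (Welling 2009), whose iterates are controlled by the Perceptron cycling theorem (Block and Levin 1970; Gelfand et al. 2010). Our Boolean upper bound uses a quantitative argument of this kind; see also Amaldi and Hauser (2005).

The closest hardness results concern other learning rules. Chatziafratis, Roughgarden, and Wang (2019) encode polynomial-space computations in online gradient descent, using a designed sequence of examples. Andrade, Frongillo, and Piliouras (2023) show that continuous-time replicator dynamics in matrix games is Turing complete. To our knowledge, undecidability was not known for a Perceptron that starts at zero, selects its own examples, and has them labelled by a single correct linear teacher.

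We borrow three standard devices. Storing counters in the exponents of one integer is due to Minsky (1967); see also Conway (1972). Computing by travelling between the faces of a polyhedral partition follows Asarin, Maler, and Pnueli (1995). Encoding a tape by tokens comes from Petri nets (Jones, Landweber, and Lien 1977). In those systems the tests and the moves can be chosen separately. In CP the same feature vector decides when a product is shown and how the weights then change, and our construction has to work within this restriction.

## The Choice Perceptron algorithm

We consider pairwise queries, a constant rational step size $\eta>0$, and no contexts. Products are identified with their feature vectors, so a *catalogue* is an explicitly listed finite set $\mathcal Y\subset\mathbb Z^d$. The user has utility $u^*(y)=\langle w^*,y\rangle$ with $w^*\in\mathbb Z^d$, and distinct products have distinct utilities. She is *reasonable* if she picks the better product of each pair with a fixed probability above $1/2$, which may depend on the pair. She is *noiseless* if that probability is always $1$.

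**Algorithm 1 (CP with its query selection strategy).** Set $w^1=0$. For $t=1,2,\dots$:

1. With $\gamma=1/t$, choose distinct $y_1,y_2\in\mathcal Y$ maximizing $\gamma\|y_1-y_2\|_1+(1-\gamma)\langle w^t,y_2\rangle$, subject to $y_1\in\arg\max_y\langle w^t,y\rangle$. Break ties by list order.
2. The user picks a winner from the two products.
3. Set $w^{t+1}=w^t+\eta\,(\text{winner}-\text{loser})$.

The regret of a round is $\max_y u^*(y)-\max\{u^*(y_1),u^*(y_2)\}$.

**Definition 1.** The *convergence problem* asks, given $\mathcal Y$ and $w^*$, whether the average regret of CP with the noiseless user tends to zero.

We call $\langle w^t,y\rangle$ the *score* of $y$. A pair is *leading* if no product outside it scores strictly higher than either member.

**Lemma 1.** *The first query is a pair at maximum $L_1$ distance. Suppose $\mathcal Y\subset c\,\mathbb Z^d$ has $L_1$ diameter $\Delta$, and $\eta c^2(t-1)>\Delta$. Then query $t$ is a leading pair, and it has maximum distance among the leading pairs.*

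*Proof.* In round 1 all scores vanish and $\gamma=1$. In later rounds the objective is proportional to $\langle w^t,y_2\rangle+\|y_1-y_2\|_1/(t-1)$. The first term is a multiple of $\eta c^2$, and the second lies in $[0,\eta c^2)$. ∎

**What the regret bound says.** For $\|y\|\le R$, the bound of Dragone, Teso, and Passerini on the expected average regret is
$$\frac{\sqrt{2\beta/\eta+4R^2}\,\|w^*\|}{\alpha\sqrt T}+\frac{2R\|w^*\|M}{T}.$$
Here $\alpha\le1$ and $M\ge0$, and $\beta$ bounds the average of $\mathbb E\langle w^t,\text{winner}-\text{loser}\rangle$ over $T$ rounds. In our setting there are finitely many pairs, so the expected utility of winner minus loser is always at least some $g>0$. Therefore
$$\eta gT\le\mathbb E\langle w^*,w^{T+1}\rangle\le\|w^*\|\sqrt{2\eta\beta T+4\eta^2R^2T}.$$
So $\beta$ grows linearly in $T$, and the bound never falls below $g$. It is valid, but it cannot certify convergence here.

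**A catalogue with four products.** Convergence can indeed fail. Take $\eta=2$, $\mathcal Y=\{000,100,110,111\}$, $w^*=(-1,2,-3)$, and any reasonable user. The best product is $110$. The first query is $\{000,111\}$, and with probability above $1/2$ it gives $w^2=(-2,-2,-2)$.

Whenever $w^t=(-2j,-2,-2)$ with $j\ge1$, the query is $\{000,100\}$. So $j$ performs a random walk with upward drift, which with positive probability never reaches $0$. On that event every round has regret $1$.

## Theoretical analysis: numerical features

We use the following theorem of Minsky (1967). There is a fixed program $\mathsf M$ on two non-negative integer counters, built from increments, zero tests and decrements, for which it is undecidable whether $\mathsf M$ halts from given initial values $(a,b)$.

We store the counters in an integer $m=2^a3^b7^i$, where $i$ is irrelevant. Our one primitive operation multiplies $m$ by some
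$$\rho\in\{7,\ 14,\ 21,\ 7/2,\ 7/3\}$$
and reports the old value of $m$ modulo $6$. The multiplier $7$ performs a zero test, $14$ and $21$ perform increments, and $7/2$ and $7/3$ decrement a nonzero counter. The factor $7$ makes $m$ grow at every operation. This matters because every update of CP increases $\langle w^*,w^t\rangle$.

The proof has three steps. We realize each multiplication as a path on a cone, build a finite controller that follows these paths, and turn the controller's edges into products.

**Multiplying on a cone.** Work in $\mathbb R^7$, with orthonormal basis $e_0,e_1$ and one vector $f_\rho$ for each multiplier. Put $\delta=\delta_\rho=(\rho-2)/(5\rho-4)\in(0,1/5)$, so that $\rho=2(1-2\delta)/(1-5\delta)$. Define eleven *vertices*
$$A=e_0+e_1,\qquad B_\rho=e_0+(1-\delta)e_1+2\delta f_\rho,\qquad C_\rho=e_0+(1-\delta)e_1+\delta f_\rho .$$
Let $\mathcal C$ be the cone they generate, and write $p_0=\langle p,e_0\rangle$. The *tour* for $\rho$ visits
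$$P_0=A,\qquad P_1=\frac{B_\rho}{1-5\delta},\qquad P_2=\frac{2C_\rho}{1-5\delta},\qquad P_3=\rho A .$$
Its $i$-th *leg* $\ell$ has displacement $D_\ell=P_i-P_{i-1}$. The *face* of $\ell$ is the cone generated by $P_{i-1}$ and $P_i$.

**Lemma 2.** *Let $z^*=3e_1-2e_0$. For each leg $\ell$ there are rational vectors $n'_\ell,n''_\ell$ and a rational number $\kappa_\ell$ such that:*

1. *$D_\ell=n''_\ell-n'_\ell+\kappa_\ell e_0$.*
2. *For $n\in\{n'_\ell,n''_\ell\}$ and $p\in\mathcal C$ we have $\langle n,p\rangle\ge p_0$, with equality on the face of $\ell$. For $n'_\ell$ the inequality is strict at the other nine vertices.*
3. *$\langle z^*,D_\ell\rangle>0$.*

*Proof.* Write $f=f_\rho$. Direct computation gives
$$\langle P_0,2f-e_1\rangle=\langle P_1,2f-e_1\rangle=-1,\qquad \langle P_1,f\rangle=\langle P_2,f\rangle,$$
$$\langle P_2,f-e_1\rangle=\langle P_3,f-e_1\rangle=-\rho .$$
The vectors $2f-e_1$, $f$ and $f-e_1$ are parallel to $B_\rho-A$, $B_\rho-C_\rho$ and $C_\rho-A$. Hence $D_\ell$ has the same inner product $\kappa_\ell$ with both vertices of its face. Every vertex has $e_0$-coordinate $1$, so $\psi_\ell=D_\ell-\kappa_\ell e_0$ is orthogonal to the face.

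Let $\bar f=\sum_{\rho'\ne\rho}f_{\rho'}$. For the three legs, in order, let $\nu_\ell$ be
$$2(e_0-e_1)-f,\qquad \delta e_0-(e_0-e_1)+\bar f,\qquad f-(e_0-e_1)+2\bar f .$$
Each $\nu_\ell$ is orthogonal to the two vertices of its face and has positive inner product with the other nine. Multiply it by a large integer, so that $\nu_\ell+\psi_\ell$ has non-negative inner product with every vertex. Then $n'_\ell=e_0+\nu_\ell$ and $n''_\ell=e_0+\nu_\ell+\psi_\ell$ satisfy the first two claims.

For the third claim, the values $(1-5\delta)\langle z^*,P_i\rangle$ are
$$1-5\delta\;<\;1-3\delta\;<\;2(1-3\delta)\;<\;2(1-2\delta).\qquad∎$$

Let $\mathcal N$ consist of $e_0$ and all the vectors $n'_\ell,n''_\ell$. The lemma says that each leg can be travelled using only vectors that minimize $\langle n,p\rangle$ over $\mathcal N$ along that leg. This is the property we need, since CP can only move along products that are currently near the top of its ranking.

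**Definition 2.** A *controller* is a finite directed graph without loops or parallel edges, with a start node and a halting node. Each edge has a label $\sigma n$, with $\sigma=\pm1$ and $n\in\mathcal N$. The halting node has no outgoing edge. Every other node has either one outgoing edge, or two with $\sigma=+1$; in the second case it is a *test*. The controller acts on a vector $z\in\mathbb Q^7$. Traversing an edge adds its label to $z$, and a test takes the edge with the smaller $\langle n,z\rangle$.

Below, $O(1)$ denotes a bound that depends neither on the input nor on time.

**Lemma 3.** *There are a controller, a positive integer $L$ and a vector $\xi\in\mathbb Q^7$ with the following properties when the controller starts from $z=Lm_0A+\xi$, where $m_0=2^a3^b7^i$.*

1. *No test is tied, and the halting node is reached if and only if $\mathsf M$ halts from $(a,b)$.*
2. *Whenever an edge $\pm n$ is about to be traversed, there is $p\in\mathcal C$ with $\|z-p\|=O(1)$, $p_0\ge Lm_0$ and $\langle n,p\rangle=p_0$. The same holds at the halting node with $n=e_0$.*
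3. *On every directed cycle of the graph, the sum of the labels has positive inner product with $z^*$.*

*Proof.* Choose $L$ so that every $L\kappa_\ell$ is an integer. By Lemma 2, $LD_\ell$ is the sum of a fixed sequence of labels $\pm e_0$, $-n'_\ell$ and $+n''_\ell$.

A *block* for $\ell$ is a path carrying this sequence, followed by a test. The test compares $e_0$ with $n'_{\ell^+}$, where $\ell^+$ is the cyclically next leg of the same tour. Each branch of the test is followed by one edge that subtracts the vector just added. Either way, the block adds $LD_\ell$ to $z$.

Let $\xi$ be $-\varepsilon$ times the sum of the eleven vertices, for a small rational $\varepsilon>0$. Suppose the $i$-th leg of a tour starts at $z=LmP_{i-1}+\xi$. At its $j$-th test we have $z=p+\xi$, where
$$p=L\big((m-j)P_{i-1}+jP_i\big).$$
With $\nu=n'_{\ell^+}-e_0$, the test computes the sign of
$$\langle\nu,z\rangle=L(m-j)\langle\nu,P_{i-1}\rangle+\langle\nu,\xi\rangle .$$
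Here $\langle\nu,P_{i-1}\rangle>0$ and $\langle\nu,\xi\rangle<0$. Fix $\varepsilon$ small enough that, for all fifteen legs, this expression is positive when $j<m$. It is negative when $j=m$.

The controller repeats the block until the test selects $n'_{\ell^+}$, and then moves to the next leg. Each leg thus takes exactly $m$ blocks, and the tour takes $LmA+\xi$ to $L\rho mA+\xi$. Using finitely many copies of each block, the controller remembers the current instruction of $\mathsf M$ and counts the blocks of the first leg modulo $6$. This implements the primitive operation and proves the first claim.

For the second claim, take $p$ to be the position $z-\xi$ at the start of the block while its path is traversed, and the position $z-\xi$ at the test while a branch is traversed. The branch $n'_{\ell^+}$ is taken only when $p$ lies on the face of $\ell^+$. Also $p_0\ge Lm_0$, because $m\ge m_0$ and every $P_i$ has $e_0$-coordinate at least $1$.

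Finally, every directed cycle consists of whole blocks, so the third claim follows from Lemma 2. ∎

**Storing the current node in the weights.** We will give each node $q$ a code $x_q$ in new coordinates. For an edge $e$ from $q$ to $q'$ with sign $\sigma$, put
$$v_e=\sigma(x_q-x_{q'}).$$
Positive edges will be products that lose their query, and negative edges will be products that win. The second kind needs care, because a winning product gains score and must nevertheless be displaced.

Replace each edge labelled $-n$ by a path of five edges labelled $-n,-n,-n,+n,+n$. This preserves Lemma 3. Also give the halting node a formal outgoing edge $*$, with $n_*=e_0$ and $v_*=x_{\rm halt}$.

**Lemma 4.** *There are linearly independent integer codes such that, at each node $q$, all outgoing edges have the same value of $\langle x_q,v_e\rangle$, and this value exceeds that of every other edge by at least $1$.*

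*Proof.* Give each original node its own unit vector. For a five-edge path from $q$ to $q'$, take four further unit vectors $g_1,\dots,g_4$. Code its first five nodes by
$$x_0=x_q,\quad x_1=2x_q+g_1,\quad x_2=9g_1+g_2,\quad x_3=200(g_2+g_3),\quad x_4=100(g_2-g_3)+g_4 .$$
Each code introduces a new coordinate, so the codes are independent. Their inner products with the five vectors $v_e$ of the path are:

| | $x_1-x_0$ | $x_2-x_1$ | $x_3-x_2$ | $x_3-x_4$ | $x_4-x_{q'}$ |
|---|---|---|---|---|---|
| $x_0$ | **1** | −2 | 0 | 0 | 0 |
| $x_1$ | 3 | **4** | −9 | 0 | 0 |
| $x_2$ | 9 | 73 | **118** | 100 | 100 |
| $x_3$ | 0 | 200 | 79800 | **80000** | 0 |
| $x_4$ | 0 | 100 | −100 | −20001 | **20001** |

An edge outside the path involves $x_q,g_1,\dots,g_4$ only if it enters $q$. Such an edge is positive, so its value at $x_i$ is $-\langle x_i,x_q\rangle\le0$. At each remaining original node, outgoing edges have value $1$, incoming edges have value $-1$, and all other edges have value $0$. ∎

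We can now assemble the catalogue.

**Theorem 1.** *Fix any rational $\eta>0$. There are integers $d$ and $N$, a user $w^*\in\mathbb Z^d$, and a computable map from pairs $(a,b)$ to catalogues of $N$ products in $\mathbb Z^d$, such that CP with the noiseless user behaves as follows.*

- *If $\mathsf M$ halts from $(a,b)$, all queries from some round on contain the best product, so the total regret is finite.*
- *Otherwise the best product is never shown, and every round after the first has regret at least $\frac18\big(\max_yu^*(y)-\min_yu^*(y)\big)$.*

*In particular, the convergence problem is undecidable.*

*Proof.* We build a rational catalogue and analyze the rule that has step size $1$, asks the farthest pair first, and asks a leading pair afterwards. The queries of this rule do not change if the catalogue or the step size is rescaled. By Lemma 1, CP follows the rule once the catalogue is multiplied by a sufficiently large, computable, common denominator.

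*The products.* Let $K$ be a large integer constant, fixed below. Put $\theta=Lm_0/20$. By raising the power of $7$ in $m_0$, we may assume that $\theta$ exceeds any given constant. Add two last coordinates $h$ and $h^*$, and set
$$w_{\rm init}=20\theta A+\xi+Kx_{\rm start}+6\theta h .$$
The *fixed products* are $0$ and $y_e=-n_e+Kv_e$, one for each edge $e\ne *$ with label $\sigma_en_e$. Three more products depend on the input:
$$y^*=-e_0+Kv_*+\theta h^*,\qquad s^+=\theta(3h-e_0),\qquad s^-=s^+-w_{\rm init}.$$
The fixed products have norm $O(1)$. Up to $O(1)$, in the coordinates $(e_0,e_1,h,h^*)$,
$$y^*=\theta(0,0,0,1),\qquad s^+=\theta(-1,0,3,0),\qquad s^-=\theta(-21,-20,-3,0).\tag{1}$$

*The user.* Give each edge $e\neq *$ the length $\langle z^*,\sigma_en_e\rangle-\varepsilon'$. By Lemma 3, all cycles have non-negative length for a small rational $\varepsilon'>0$. Let $\pi(q)$ be the least length of a walk, possibly empty, that starts at $q$. The codes are independent, so some rational $x^*$ in their span has $K\langle x^*,x_q\rangle=\pi(q)$ for every $q$.

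Put $w^*=z^*+x^*+3h^*$. For an edge $e$ from $q$ to $q'$,
$$-\sigma_ey_e=\sigma_en_e+K(x_{q'}-x_q),\tag{2}$$
and the utility of this vector is $\langle z^*,\sigma_en_e\rangle+\pi(q')-\pi(q)\ge\varepsilon'$. So $0$ beats $y_e$ when $e$ is positive, and loses to it when $e$ is negative. In both cases the query $\{0,y_e\}$ adds exactly the vector (2) to the weights.

By (1), the utilities of $y^*$, $s^+$ and $s^-$ are $3\theta$, $2\theta$ and $-18\theta$, up to $O(1)$. Thus $y^*$ is best, and a query of two fixed products has regret $1/7-o(1)$ times the utility range as $\theta\to\infty$. A small fixed perturbation of $w^*$ makes all utilities distinct, preserves the preferences just derived, and keeps this ratio above $1/8$. We then scale $w^*$ to an integer vector. It does not depend on $(a,b)$.

*The first round.* By (1), the distance between $s^+$ and $s^-$ is $46\theta+O(1)$, and every other distance is at most $45\theta+O(1)$. So this pair is asked, $s^+$ wins, and $w^2=w_{\rm init}$.

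*The simulation.* We show by induction that, up to the halting node, the weights are
$$w=z+Kx_q+6\theta h,$$
where $(q,z)$ runs through the configurations of the controller. Let $e$ be the edge that the controller takes next, with $e=*$ at the halting node. Let $p$ be given by Lemma 3, and write $y_*=y^*$. For every edge $e'$,
$$\langle w,y_{e'}\rangle=-\langle n_{e'},p\rangle-\langle n_{e'},z-p\rangle+K^2\langle x_q,v_{e'}\rangle .$$
The first term is at most $-p_0$, with equality for $e'=e$. The second is bounded in absolute value by a constant that does not depend on $K$. Fix $K$ so that $K^2$ is more than twice this constant.

By Lemma 4, $y_e$ then outscores the product of every edge that does not leave $q$. If $q$ is a test, its two edges have equal third terms, so the one with smaller $\langle n,z\rangle$ scores higher. That edge is $e$.

The score of $y_e$ is $-p_0+O(1)$, and $p_0\ge20\theta$. For large $\theta$ it therefore lies strictly between $-2p_0$ and $0$. The two remaining products score below $-2p_0$. Indeed,
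$$\langle w,s^+\rangle=18\theta^2-\theta z_0\le-\theta\big(p_0/10-O(1)\big),$$
and $s^-$ scores lower still, since $\langle w,w_{\rm init}\rangle\ge20\theta\,(p_0-O(1))-O(p_0)>0$.

Hence $\{0,y_e\}$ is the only leading pair. If $e\ne*$, the update (2) performs one step of the controller, which completes the induction. If $\mathsf M$ never halts, only fixed products are shown after round 1. This proves the second case.

*After halting.* If $\mathsf M$ halts, the query $\{0,y^*\}$ is eventually asked. By (1), each difference $y^*-y$ with $y\ne y^*$ equals, up to $O(1)$, $\theta$ times one of
$$(0,0,0,1),\qquad(1,0,-3,1),\qquad(21,20,3,1).$$
All inner products among these vectors are at least $1$. So $\langle y^*-y,\,y^*-y'\rangle>0$ for all $y,y'\ne y^*$.

Now suppose the leading pair $\{y^*,y\}$ is asked. Then $y^*$ wins and strictly gains on every other product. Afterwards it strictly outscores all of them except possibly $y$, so it belongs to the next query. It therefore stays forever. ∎

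**Corollary 1.** *No computable function of the catalogue bounds the total regret of CP on all catalogues where that total is finite, even for the fixed $d$, $N$ and $w^*$ of Theorem 1.*

*Proof.* Given such a function, run CP on the catalogue for $(a,b)$ until it shows $y^*$ or its total regret exceeds the bound. The first happens if $\mathsf M$ halts, and the second happens otherwise. This would decide halting. ∎

## Theoretical analysis: Boolean features

Let $\mathcal Y\subseteq\{0,1\}^d$, and let the user be noiseless. The simulation above repeatedly drops a product that has just won. On the cube this is impossible.

**Lemma 5.** *For $t>1+d/\eta$, the winner of query $t$ belongs to query $t+1$.*

*Proof.* By Lemma 1 both queries are leading pairs. Let $a$ beat $b$ in round $t$, and let $y$ be any other product. Before the update $a$ scores at least as high as $y$. The update increases its lead by $\eta\langle a-y,a-b\rangle$, which is non-negative coordinate by coordinate.

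Suppose the lead is zero afterwards. Then $\{y,b\}$ was also a leading pair, and $\langle a-y,a-b\rangle=0$, so $\|y-b\|^2=\|y-a\|^2+\|a-b\|^2$. On the cube, squared Euclidean distance equals $L_1$ distance. So $\{y,b\}$ was a more distant leading pair, contradicting Lemma 1. Hence $a$ strictly outscores every product except possibly $b$. ∎

After this time the run splits into *reigns*, in each of which one product keeps winning. Successive winners have increasing utility, so there are at most $|\mathcal Y|$ reigns. CP converges exactly when the last reign belongs to the best product.

We divide the weights by $\eta$, so that they are integral. We write $E$ for any quantity bounded by $2^{\mathrm{poly}(d,|\mathcal Y|)}$.

**Lemma 6.** *A reign that starts at weights $w_0$ either ends within $E\,(1+\|w_0\|)$ rounds or never ends.*

*Proof.* Let $a$ be the reigning product, and let $w_j$ be the weights after $j$ wins. Let $\mu$ be the point of least norm in the convex hull of $\{a-b:b\ne a\}$. It is a rational vector of polynomial bit length. It is nonzero because $a$ is a vertex of the cube.

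Put $v_b=a-b-\mu$, $r_j=w_j-j\mu$ and $V=2\sqrt d\ge\|v_b\|$. We have $\langle\mu,v_b\rangle\ge0$ for all $b$. Let $F$ be the set of $b$ for which equality holds; then $0\in\mathrm{conv}\{v_b:b\in F\}$. The challenger $b$ at step $j$ minimizes $\langle w_j,v_b\rangle$, this minimum is at most $0$, and $r_{j+1}=r_j+v_b$.

*Only challengers in $F$ survive.* The challenger satisfies $\langle r_j,v_b\rangle\le0$, so $\|r_j\|^2\le\|w_0\|^2+jV^2$. For every $b\neq a$,
$$\langle w_j,v_b\rangle\ge j\langle\mu,v_b\rangle-V\|r_j\|,\qquad \langle w_j,a-b\rangle\ge j\|\mu\|^2-V\|r_j\| .$$
The nonzero coefficients of $j$ here are at least $1/E$. So after $E(1+\|w_0\|)$ steps, $a$ is the unique top scorer and all challengers lie in $F$. From then on the challenger is determined by $r_j$ alone.

*The violations become small.* By Carathéodory's theorem and Cramer's rule, there is $H\le E$ with the following property. Any $u$ in the cone of a subset of the $v_b$ is a non-negative combination of that subset whose coefficients sum to at most $H\|u\|$.

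Let $\phi(r)=\max_{b\in F}(-\langle r,v_b\rangle)\ge0$, and let $\mathcal K=\{r:\phi(r)=0\}$, a closed convex cone. Write $r=\bar r-u$, where $\bar r$ is the projection of $r$ onto $\mathcal K$. Then $u$ lies in the cone of $\{v_b:b\in F\}$ and is orthogonal to $\bar r$. Hence $\|u\|^2=-\langle r,u\rangle\le H\|u\|\phi(r)$, that is, $\mathrm{dist}(r,\mathcal K)\le H\phi(r)$.

Write $\lambda_j=\mathrm{dist}(r_j,\mathcal K)$. Since $\langle\bar r_j,v_b\rangle\ge0$,
$$\lambda_{j+1}^2\le\|r_j+v_b-\bar r_j\|^2\le\lambda_j^2-2\lambda_j/H+V^2 .$$
While $\lambda_j\ge HV^2$, it falls by at least $1/(2H)$ per step, and it never rises by more than $V$. So after $E(1+\|w_0\|)$ further steps it stays at most $HV^2+V$. From then on $\phi(r_j)\le G:=V(HV^2+V)$.

*The remaining motion is bounded.* Consider any later stretch of the reign that uses at most $i$ distinct challengers. We claim that its displacement $u=r_{j'}-r_j$ has norm at most $U_i$, where
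$$U_0=0,\qquad U_i=H\,(V^2+VU_{i-1}+G).$$
Let $b$ be a challenger used in the stretch. At its last use, $\langle r,v_b\rangle\le0$. After that step, by induction, $r$ moves by at most $U_{i-1}$. So $\langle r_{j'},v_b\rangle\le V^2+VU_{i-1}$, while $\langle r_j,v_b\rangle\ge-G$. Since $u$ lies in the cone of the vectors used, $\|u\|^2\le H\|u\|(V^2+VU_{i-1}+G)$. This proves the claim.

Now $U_{|\mathcal Y|}\le E$, and the $r_j$ have a common denominator of size at most $E$. So they take at most $E$ values from this point on. Once a value repeats, the sequence of challengers is periodic and the reign never ends. ∎

**Theorem 2.** *On Boolean catalogues, the convergence problem is in PSPACE for every fixed rational $\eta>0$. It is PSPACE-complete for every fixed rational $\eta\ge2$.*

*Proof.* By Lemma 6, each finite reign multiplies $1+\|w\|$ by at most $E$. So the last reign begins within $2^{\mathrm{poly}(d,|\mathcal Y|)}$ rounds. We can simulate that many rounds in polynomial space and check whether the last winner is the best product.

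For hardness, we reduce from halting of a deterministic Turing machine on a polynomially bounded tape. We may assume that it halts only in one designated state on the first cell. We may also assume that it first runs a binary counter, so that it cannot halt within $d$ steps, where $d$ is the polynomial dimension of the catalogue below.

*Tokens.* Let $P$ be a set of $p$ places. It contains a place for each pair (cell, symbol), a head place for each pair (cell, state), a lock for each transition $\tau=$ (cell, non-halting state, symbol), and some dummy places. A configuration is the set $S\subset P$ containing its symbol places, its head place, all locks and all dummies. Its size $n$ is the same for all configurations. With enough cells and dummies we have
$$n>6,\qquad p>n+3,\qquad 2n>p+4 .$$
Let $\mathrm{in}(\tau)$ consist of the head place and symbol place that $\tau$ reads, together with its lock. Let $\mathrm{out}(\tau)$ consist of the two places it writes, together with its lock. Let $\mathrm{in}(*)$ consist of the halting head place and two dummies.

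*The catalogue.* The features are $P$, a set $W$ of size $p-6$, a set $X$ of size $4p$, and one more feature $*$. Viewed as sets, the products are
$$\emptyset,\qquad a_\tau=P\setminus\mathrm{in}(\tau),\qquad b_\tau=\mathrm{out}(\tau)\cup W,$$
$$s=S_0\cup W\cup X,\qquad y^*=(P\setminus\mathrm{in}(*))\cup\{*\},$$
where $S_0$ is the initial configuration. Give the features other than $*$ the weights $-1,-2,-4,\dots$, and give $*$ the weight $2^d$. Then $y^*$ is the best product and $\emptyset$ is second.

More than half of each $a_\tau$, $b_\tau$ and $y^*$ lies in $s$, so each is closer to $s$ than $\emptyset$ is. Pairs that avoid $s$ have distance at most $2p<|s|$. The first query is therefore $\{\emptyset,s\}$.

*The run.* Write $w^t=-\eta c$. As long as $\emptyset$ keeps winning, it is the unique top scorer. The challenger minimizes the cost $\langle c,y\rangle-|y|/(\eta(t-1))$, and is then added to $c$. All $a_\tau$ and $b_\tau$ have size $p-3$, and $y^*$ has size $p-2$. So among these products a strictly smaller $\langle c,y\rangle$ means a smaller cost.

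We claim that after $j$ machine steps, in configuration $S$,
$$c=j\mathbf 1_P+\mathbf 1_S+(j+1)\mathbf 1_W+\mathbf 1_X .$$
This holds for $j=0$. In the next two rounds the cost of $s$ is at least $j(p-3)+|W|+|X|-|s|/2\ge j(p-3)+2p-3$. This exceeds the minima found below, so $s$ is not chosen.

In the first of the two rounds, $\langle c,y\rangle-j(p-3)$ equals $n-|S\cap\mathrm{in}(\tau)|$ for $a_\tau$, and $n-|S\cap\mathrm{in}(*)|$ for $y^*$. For each $b_\tau$ it is at least $p-6>n-3$. So the challenger is $y^*$ if the machine has halted. Otherwise it is $a_\tau$ for the unique enabled transition $\tau$.

In the latter case, put $S'=S\setminus\mathrm{in}(\tau)$. In the second round, $\langle c,y\rangle-(j+1)(p-3)$ equals $|S'\cap\mathrm{out}(\tau')|$ for $b_{\tau'}$. This is zero for $\tau'=\tau$, and it is positive otherwise because of the locks. For each $a_{\tau'}$ and for $y^*$ it is at least $n-6>0$. So $b_\tau$ is chosen, and the claim holds for $j+1$.

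Thus $y^*$ is shown if and only if the machine halts. If it is shown, this happens late enough for Lemma 5 to apply, and it stays in every later query. ∎

## Conclusion

We asked on which catalogues the Choice Perceptron converges. With numerical features there is no computable criterion, and no computable bound on the total regret when it is finite. With Boolean features the algorithm eventually always retains the user's last pick, and the question is PSPACE-complete. A guarantee stated in terms of the input must therefore either leave out some convergent instances or concern a different algorithm.

Both theorems concern pairwise queries, a constant step size and a noiseless user. The hardness results carry over to any class of instances that includes this case. The four-product example shows that convergence also fails for Plackett-Luce users, but we do not know whether the problem remains undecidable when restricted to them. Larger query sets, and the smallest dimension in which undecidability occurs, are also open.

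## References

Amaldi, E., and Hauser, R. 2005. Boundedness theorems for the relaxation method. *Mathematics of Operations Research* 30(4).

Andrade, G. P.; Frongillo, R.; and Piliouras, G. 2023. No-regret learning in games is Turing complete. In *EC*.

Asarin, E.; Maler, O.; and Pnueli, A. 1995. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science* 138(1).

Block, H. D., and Levin, S. A. 1970. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the AMS* 26(2).

Chatziafratis, V.; Roughgarden, T.; and Wang, J. R. 2019. On the computational power of online gradient descent. In *COLT*.

Chen, B., and Frazier, P. I. 2017. Dueling bandits with weak regret. In *ICML*.

Cohen-Addad, V., et al. 2025. Combinatorial optimization using comparison oracles. arXiv:2511.15142.

Conway, J. H. 1972. Unpredictable iterations. In *Proceedings of the Number Theory Conference*, Boulder.

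Dragone, P.; Teso, S.; and Passerini, A. 2018. Constructive preference elicitation over hybrid combinatorial spaces. In *AAAI*. arXiv:1711.07875.

Gelfand, A.; Chen, Y.; van der Maaten, L.; and Welling, M. 2010. On herding and the perceptron cycling theorem. In *NIPS*.

Jones, N. D.; Landweber, L. H.; and Lien, Y. E. 1977. Complexity of some problems in Petri nets. *Theoretical Computer Science* 4(3).

Kane, D. M.; Lovett, S.; Moran, S.; and Zhang, J. 2017. Active classification with comparison queries. In *FOCS*.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Raman, K.; Joachims, T.; Shivaswamy, P.; and Schnabel, T. 2013. Stable coactive learning via perturbation. In *ICML*.

Shivaswamy, P., and Joachims, T. 2015. Coactive learning. *Journal of Artificial Intelligence Research* 53.

Welling, M. 2009. Herding dynamical weights to learn. In *ICML*.
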